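# Smooth Nonconvex Learning at the Rate $d^{1/3}/n$ Without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how small the gradient of a smooth nonconvex population risk can be made with $n$ examples and $d$ parameters. For stochastic gradient descent (SGD), Lei proved the bound $\widetilde O(d/n)$ on the squared gradient norm, under a variance condition and a growth condition on the gradients. Variance reduction with fresh examples gives $O(n^{-2/3})$. We give a polynomial-time gradient method that attains $\widetilde O(d^{1/3}/n)$ with high probability for every nonnegative smooth loss, with no condition on the gradient noise. This improves on both rates throughout the range $1\ll d\ll n$. The main tool is a Bernstein-type guarantee for adaptively chosen queries: $k$ queries with values in $[-1,1]$ and second moment at most $v$ can be answered with error $\widetilde O(\sqrt{v/n}+\sqrt k/n)$. Any noise moment above the second yields the optimal rate $\widetilde O(1/n)$ in polynomially large dimension. For bounded losses, a computationally inefficient initialization extends this rate to $d\le n^{2/3}$.**

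***Index Terms*—Learning Theory, Generalization Analysis, Nonconvex Optimization, Adaptive Data Analysis**

## I. Introduction

Gradient methods fit a model to a finite sample, while the model is judged on the population. For nonconvex losses, the usual goal is a point at which the population risk $F$ has a small gradient. Reusing examples makes this goal hard to certify, because each iterate depends on the data that are then used to estimate its gradient.

There are two standard responses. The first controls the empirical gradient at all points simultaneously. This gave $\|\nabla F\|^2=\widetilde O(\sqrt{d/n})$ for SGD [2], [3], which Lei [1, Theorem 7] improved to $\widetilde O(d/n)$ without assuming a Lipschitz loss. The second draws fresh examples at every step. With variance reduction it gives the dimension-free rate $O(n^{-2/3})$ [7], [8]. To our knowledge, $\min\{d/n,n^{-2/3}\}$ is the best published rate for general smooth losses.

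Estimating the gradient at a single fixed point costs only $1/n$ in squared error. Can a learner come closer to this benchmark when the gradients are unbounded? We show that it can, by changing how gradients are estimated from reused data. Our contributions are the following.

- We estimate $k$ adaptively chosen mean vectors with error $\widetilde O(\sqrt{v/n}+G\sqrt{kd}/n)$, where $v$ bounds the second moment and $G$ bounds the norm. The slowly decaying term depends on $d$ and $k$ only logarithmically.
- We obtain $\|\nabla F\|^2=\widetilde O(d^{1/3}/n)$ for all nonnegative smooth losses. This is our main result. It gains a factor $d^{2/3}$ over [1, Theorem 7] and removes both of its conditions on the stochastic gradients.
- Under a $p$-th moment condition we obtain $\widetilde O(1/n)$ for $d\le n^{(p-2)/(2p-2)}$. For bounded losses we obtain $\widetilde O(1/n+d/n^{5/3})$.

| Method | Conditions besides a nonnegative smooth loss | Squared gradient norm, up to logarithms |
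|---|---|---|
| SGD [2] | variance, gradient growth | $\sqrt{d/n}$ |
| SGD [1] | variance, gradient growth | $d/n$ |
| SPIDER [7] | variance | $n^{-2/3}$ |
| **Theorem 5** | **none** | $d^{1/3}/n$ |
| Corollary 6 | $p$-th moment | $1/n+(d^{p-1}/n^{2p-1})^{2/(3p)}$ |
| Theorem 7 (exponential time) | bounded loss | $1/n+d/n^{5/3}$ |

Section II reviews earlier work and Section III fixes the setting. Section IV develops the estimator and Section V derives the rates. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

**Uniform convergence and stability.** Uniform convergence of gradients was developed in [4], [5] and applied to SGD in [1]–[3]. The closest work is [1], which also shows that a factor $\sqrt d$ can occur in the uniform deviation of the empirical gradient. Stability in gradients gives the dimension-free rate $n^{-1/6}$ for the unsquared gradient norm of SGD [10]. It has been extended to heavy-tailed noise [11].

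**Methods with fresh examples.** One-pass SGD finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ examples [6], and variance reduction needs $O(\epsilon^{-3})$ [7], [8]. The matching lower bounds in [9] count oracle calls in high dimension. They do not bound the number of distinct examples when reuse is free.

**Adaptive data analysis and privacy.** Differential privacy allows $k$ adaptive queries to be answered with error $\widetilde O(k^{1/4}/\sqrt n)$ [12], [14]. Feldman and Steinke [15] made this error scale with the standard deviation. Applications of privacy to population gradients appear in [19], [20].

We borrow several ideas from this literature:

- Consulting a holdout through few corrections, and counting their descriptions, comes from [13], [16].
- Bounding the number of corrections by a potential follows private multiplicative weights [17].
- Lemma 9 is a relative-error form of the principle that privacy implies generalization [12], [14], [15]. Its proof swaps paired examples as in [18].
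- The reduction from vectors to scalars by a random rotation is from [21].
- Gradient differences on nested or dyadic scales are used in [8], [20], [22].
- The warm start in Theorem 7 follows an idea from private optimization [23].

Our estimator combines these ideas in a chain of holdouts, along which the number of corrections decreases geometrically. Its dependence on the second moment is what lets us treat unbounded gradients.

## III. Problem Formulation

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $P$ on $\mathcal Z$, and write $Pq=\mathbb E_z[q(z)]$. For a loss $f:\mathbb R^d\times\mathcal Z\to[0,\infty)$, the population risk is $F(w)=\mathbb E_z[f(w;z)]$. We fix an initial point $w_0$ with $F(w_0)<\infty$ and seek $\hat w$ with small $\|\nabla F(\hat w)\|$. All norms are Euclidean.

**Assumption 1.** For every $z$, the function $f(\cdot;z)$ is nonnegative and $L$-smooth:
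$$\|\nabla f(w;z)-\nabla f(w';z)\|\le L\|w-w'\|\qquad\text{for all }w,w'.$$

Such losses are self-bounding [24]:
$$\|\nabla f(w;z)\|^2\le 2Lf(w;z). \tag{1}$$

The next condition lets us treat all noise levels at once.

**Assumption 2.** For some $p\in[2,\infty]$ and $\sigma>0$, every $w$ with $F(w)\le F(w_0)$ satisfies
$$\big(\mathbb E_z\|\nabla f(w;z)-\nabla F(w)\|^p\big)^{1/p}\le\sigma.$$
For $p=\infty$ the left side is an essential supremum.

By (1), Assumption 1 already implies Assumption 2 with $p=2$ and $\sigma^2=2LF(w_0)$.

Throughout, $\delta\in(0,1/2)$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The notation $\widetilde O$ also hides fixed powers of logarithms of the parameters, including $1/\delta$. Running time counts gradient evaluations and real arithmetic operations.

## IV. Estimation of Adaptively Chosen Gradients

An *analyst* submits functions $q_1,\dots,q_k$ on $\mathcal Z$, and an estimator holding $S$ answers each $q_t$ with an estimate $a_t$ of $Pq_t$. The query $q_t$ may depend on $P$, on $a_1,\dots,a_{t-1}$, and on a random seed. The seed is independent of $S$ and of the estimator's randomness. Given $v>0$, we call round $t$ *admissible* if $P\|q_{t'}\|^2\le v$ for all $t'\le t$.

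### A. Scalar Queries

Suppose that the queries take values in $[-1,1]$. For a large universal constant $C_0$, put
$$r=\lceil C_0\log(nk/\delta)\rceil,\qquad J=\lceil\log_2(2k)\rceil,\qquad m=\lfloor n/(J+2)\rfloor.$$
If $m=0$, answer every query with $0$. Otherwise take disjoint blocks $S_0,\dots,S_{J+1}$ of size $m$, and let $P_j$ denote the average over $S_j$. Set
$$s=\frac{12r^{5/2}\sqrt k}{m},\qquad \bar v=6v+\frac{9r}{m},\qquad \tau=16s\sqrt r+20r\sqrt{\frac{\bar v}{m}},\qquad \gamma=\frac{\tau}{12\bar v}. \tag{2}$$
A *measurement* of $\phi:\mathcal Z\to[-1,1]$ on block $j$ is $\widetilde P_j\phi=P_j\phi+s\zeta$, where $\zeta\sim N(0,1)$ is drawn afresh each time.

**Algorithm 1 (Chain of holdouts).** Initialize functions $u_1=\dots=u_J=0$ on $\mathcal Z$. On receiving $q_t$:

1. Measure $Y_j=\widetilde P_jq_t$ for $j=1,\dots,J+1$.
2. For each level $j=1,\dots,J$:
   - Compute $c_j=6\widetilde P_0(q_t\tanh u_j)$ and $R_j=Y_j-Y_{j+1}-c_j$.
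   - If $|R_j|>\tau$, make the *update* $u_j\leftarrow u_j+\gamma\,\mathrm{sign}(R_j)\,q_t$ and repeat this level. Otherwise keep $c_j$ and move on.
3. Answer with the multiple of $1/n$ in $[-1,1]$ nearest to $Y_1-\sum_{j=1}^Jc_j$.

If the total number of updates reaches $k$, stop and answer $0$ from then on.

Only the values of $u_j$ on $S_0$ have to be stored, so the algorithm runs in polynomial time.

**Theorem 1.** *For every analyst, with probability at least $1-\delta$, Algorithm 1 satisfies in all admissible rounds*
$$|a_t-Pq_t|\lesssim r^{5/2}\sqrt{\frac vn}+\frac{r^5\sqrt k}{n}.$$

**Remark 1** (Explanation). The correction $c_j$ learns to predict the disagreement between blocks $j$ and $j+1$. By telescoping, the answer stays close to the estimate from the last block. Yet the blocks after $S_1$ affect the answers only through updates. Persistent disagreement between two blocks requires overfitting, and this can only be caused by many updates at the preceding level or later ones. We show that the update counts therefore halve along the chain, so the last block never affects the queries.

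**Remark 2** (Comparison). The variance-sensitive error in [15] is $\widetilde O(k^{1/4}\sqrt{v/n})$. Theorem 1 moves the polynomial cost of adaptivity into a term of order $1/n$.

### B. Vector Queries

**Theorem 2.** *Suppose that the $k$ queries take values in $\{x\in\mathbb R^d:\|x\|\le G\}$. There is a polynomial-time estimator such that, for every analyst, with probability at least $1-\delta$, all admissible rounds satisfy*
$$\|a_t-Pq_t\|\lesssim \Lambda^3\sqrt{\frac vn}+\frac{\Lambda^6G\sqrt{kd}}{n},\qquad\Lambda=\log(nkd/\delta). \tag{3}$$

**Remark 3** (Comparison). Take $q_t=\nabla f(w_t;\cdot)$. For the empirical gradient, [1, Theorem 1] gives the error $\widetilde O(\sqrt{dv/n}+Gd/n)$, with the empirical second moment in the role of $v$. In (3) the first term has lost its factor $\sqrt d$. This is consistent with the lower bound in [1], since we use another estimator and require accuracy only at the queried points.

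## V. Generalization Analysis

### A. A Gradient Method With Reused and Fresh Examples

Theorem 2 needs bounded queries. Gradients may be unbounded, but smoothness bounds the difference of the gradients at two nearby iterates. Differences over long stretches can be large, but only a few of them are needed. We estimate their large values from fresh examples, using the median-of-means estimator.

**Lemma 3** ([25]). *Let $X$ be a random vector with $\mathbb E\|X-\mathbb EX\|^2\le V$, where $V>0$. For $\alpha>0$ and $\beta\in(0,1/2)$, a polynomial-time estimator using $O(\lceil V/\alpha^2\rceil\log(1/\beta))$ independent copies of $X$ is within distance $\alpha$ of $\mathbb EX$ with probability at least $1-\beta$.*

Fix $\epsilon\in(0,\sigma]$ and a positive number $\Delta\ge F(w_0)-\inf F$. Define
$$A=\frac{\sigma L\Delta}{\epsilon^3},\qquad T=\Big\lfloor\frac{2L\Delta}{\epsilon^2}\Big\rfloor,\qquad \alpha=\frac{\epsilon}{1+\log_2(T+1)},\qquad\beta=\frac{\delta}{2T+2},$$
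$$\theta=(A/d)^{1/(2p-1)},\qquad\Gamma=5\sigma\theta,\qquad V=25\sigma^2\theta^{2-p}.$$
For $p=\infty$, take $\theta=1$ and $V=0$.

For each integer $i\ge0$ with $2^i\le T$, let $\mathcal M_i$ be a copy of the estimator in Theorem 2 with parameters
$$k_i=\lfloor T/2^i\rfloor,\qquad G_i=\min\{5\cdot2^i\epsilon,\ \Gamma\},\qquad v=25\sigma^2.$$
Each copy has its own examples, just enough for error $\alpha$ with failure probability $\beta$. Every call to Lemma 3 uses fresh examples and the same $\alpha$ and $\beta$.

**Algorithm 2 (Normalized gradient descent with dyadic corrections).** Estimate $\nabla F(w_0)$ by $g_0$, using Lemma 3 with variance bound $\sigma^2$. For $t=1,\dots,T$:

1. If $\|g_{t-1}\|\le2\epsilon$, return $w_{t-1}$. Otherwise set $w_t=w_{t-1}-\frac{\epsilon}{L}\,g_{t-1}/\|g_{t-1}\|$.
2. Let $2^i$ be the largest power of two dividing $t$. Put $t^-=t-2^i$ and
$$Q_t(z)=\nabla f(w_t;z)-\nabla f(w_{t^-};z)-(g_{t-1}-g_{t^-}).$$
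3. Let $a_t$ be the answer of $\mathcal M_i$ to the query $Q_t\,\mathbb I[\|Q_t\|\le G_i]$.
4. If $5\cdot2^i\epsilon>\Gamma$ and $V>\alpha^2$, let $b_t$ estimate the mean of $Q_t\,\mathbb I[\|Q_t\|>\Gamma]$ by Lemma 3 with variance bound $V$. Otherwise let $b_t=0$.
5. Set $g_t=g_{t-1}+a_t+b_t$.

If the loop ends, return $w_T$.

**Theorem 4.** *Under Assumptions 1 and 2, the output of Algorithm 2 satisfies $\|\nabla F(\hat w)\|\le3\epsilon$ with probability at least $1-\delta$. The number of examples used is*
$$n=\widetilde O\bigg(\frac{\sigma^2}{\epsilon^2}+d^{\frac{p-1}{2p-1}}\Big(\frac{\sigma L\Delta}{\epsilon^3}\Big)^{\frac p{2p-1}}\bigg), \tag{4}$$
*where both exponents are $1/2$ for $p=\infty$. The algorithm makes $O(n(T+1))$ gradient evaluations and runs in polynomial time. The conclusion remains true if $F(w)\ge F(w_0)-\Delta$ is known only for $\|w-w_0\|\le(T+1)\epsilon/L$.*

### B. Upper Bounds

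**General Nonconvex Problems.** The case $p=2$ holds automatically and gives our main result.

**Theorem 5.** *Let Assumption 1 hold and let $F(w_0)\le M$. There is a polynomial-time algorithm which, given $L,M,\delta$ and $n$ examples, returns $\hat w$ such that with probability at least $1-\delta$*
$$\|\nabla F(\hat w)\|^2=\widetilde O\Big(\frac{LM\,d^{1/3}}{n}\Big).$$

**Remark 4** (Comparison). Besides Assumption 1, [1, Theorem 7] requires bounded empirical variance along the trajectory and the growth condition $\sqrt{\eta_t}\|\nabla f(w_t;z)\|\le G_0$, where $\eta_t$ is the step size. With the best stopping time it gives $\widetilde O(d/n)$. Theorem 5 needs neither condition.

Up to logarithms, our bound is smaller than $d/n$ by a factor $d^{2/3}$, and smaller than $n^{-2/3}$ by a factor $(n/d)^{1/3}$. At $d=n^{1/3}$, both earlier rates equal $n^{-2/3}$, while ours is $n^{-8/9}$. The guarantee concerns Algorithm 2 rather than plain SGD. It uses $\widetilde O(n+n^2/d^{1/3})$ gradient evaluations, compared with $O(n^2/d^2)$ in [1].

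**Remark 5** (Explanation). Treat $L,\Delta,\sigma$ as constants. About $1/\epsilon$ of the gradient differences span a distance of order one. Answering these with the guarantee of [15] would cost $\sqrt d\,\epsilon^{-5/2}$ examples. This is the geometric mean of $d\epsilon^{-2}$ and $\epsilon^{-3}$, so it never beats both. The dependence on $v$ in Theorem 1 is also essential to our proof: replacing $v$ by the squared range would multiply the first term of (4) by $\theta^2$.

**Problems With Higher Moments.** Any moment above the second removes the dimension from the rate over a polynomial range.

**Corollary 6.** *Let Assumptions 1 and 2 hold with $2<p<\infty$, and treat $L,\Delta,\sigma$ as constants. With $n$ examples, a polynomial-time algorithm attains, with probability at least $1-\delta$,*
$$\|\nabla F(\hat w)\|^2=\widetilde O\bigg(\frac1n+\Big(\frac{d^{p-1}}{n^{2p-1}}\Big)^{\frac2{3p}}\bigg).$$
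*This is $\widetilde O(1/n)$ when $d\le n^{(p-2)/(2p-2)}$.*

**Problems With Bounded Losses.** For bounded losses, such as those of robust regression, a global search can reduce $\Delta$ before Algorithm 2 starts.

**Theorem 7.** *Let Assumption 1 hold and let $f\le M$ everywhere. There is an algorithm using $n$ examples such that with probability at least $1-\delta$*
$$\|\nabla F(\hat w)\|^2=\widetilde O\bigg(LM\Big(\frac1n+\frac d{n^{5/3}}\Big)\bigg).$$

This improves $d/n$ by a factor $\min\{d,n^{2/3}\}$. The search takes time exponential in $d$.

### C. Lower Bound

A standard two-point argument shows that Corollary 6 and Theorem 7 are optimal up to logarithms wherever they give $\widetilde O(1/n)$.

**Proposition 8.** *For all $n$ and $d$ there is a $1$-smooth loss with values in $[0,1]$ and gradient norm at most $1/2$ with the following property. For every algorithm, some distribution gives $\|\nabla F(\hat w)\|^2\ge1/(256n)$ with probability at least $1/4$.*

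## VI. Proofs

### A. Two Lemmas

The first lemma says that noisy measurements cannot reveal a nonnegative function that is much larger on one block than on another.

**Lemma 9.** *Consider blocks of $m$ examples each, all drawn independently from $P$. Suppose that a randomized procedure accesses them only through at most $K$ adaptively chosen measurements, and then outputs $\phi:\mathcal Z\to[0,1]$. Let $r\ge1$ be an integer with $(ms)^2\ge32r^3K\log(2m)$. Then any two fixed distinct blocks $a,b$ satisfy*
$$\Pr\{P_a\phi>3P_b\phi+6r/m\}\le4(2/3)^r.$$

*Proof.* Pad the procedure to exactly $K$ measurements. Fix two datasets $D,D'$ that differ in at most $r$ entries of each block. Given the same history, the means of the $l$-th measurement differ by some $e_l$ with $|e_l|\le2r/m$. Under $D$, the log-likelihood ratio of the measurements is
$$\sum_{l=1}^K\Big(\frac{e_l\zeta_l}{s}+\frac{e_l^2}{2s^2}\Big),\qquad\text{where}\quad\sum_l\frac{e_l^2}{s^2}\le\mu^2:=\frac{4r^2K}{(ms)^2}\le\frac1{8r\log(2m)}.$$
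The $e_l$ are predictable, so $\sum_le_l\zeta_l/s$ is sub-Gaussian with variance proxy $\mu^2\le1$. The log-likelihood ratio therefore exceeds $1$ with probability at most $e^{-1/(8\mu^2)}\le(2m)^{-r}$. Write $\phi_D$ for the output on $D$. For every functional $H$ with values in $[0,1]$, it follows that
$$\mathbb EH(\phi_D)\le e\,\mathbb EH(\phi_{D'})+(2m)^{-r}. \tag{5}$$

Now let $D$ be random, with blocks $a$ and $b$ equal to $(z_i)$ and $(z_i')$. Put
$$X=\sum_i\phi(z_i),\qquad X'=\sum_i\phi(z_i'),\qquad Z=X+X'+2r.$$
For $\mathbf i=(i_1,\dots,i_r)\in[m]^r$, define $H_{\mathbf i}(D,\phi)=Z^{-r}\prod_l\phi(z_{i_l})\in[0,1]$.

Toss an independent fair coin for each $i\in[m]$. Form $D^{\mathbf i}$ by swapping $z_i$ and $z_i'$ whenever $i$ occurs in $\mathbf i$ and its coin shows heads. The pairs $(D,D^{\mathbf i})$ and $(D^{\mathbf i},D)$ have the same law. Applying (5) conditionally on $D$ and the coins gives
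$$\mathbb EH_{\mathbf i}(D,\phi_D)\le e\,\mathbb EH_{\mathbf i}(D,\phi_{D^{\mathbf i}})+(2m)^{-r}=e\,\mathbb EH_{\mathbf i}(D^{\mathbf i},\phi_D)+(2m)^{-r}.$$
For fixed $\phi$, swaps leave $Z$ unchanged. Summing over $\mathbf i$ yields
$$\mathbb E(X/Z)^r\le e\,\mathbb E\Big(\sum_i\xi_i/Z\Big)^r+2^{-r},$$
where $\xi_i$ is $\phi_D(z_i)$ or $\phi_D(z_i')$ according to coin $i$.

Given $D$ and $\phi_D$, the $\xi_i$ are independent, lie in $[0,1]$, and have total mean $\nu=(X+X')/2$. Expand $(\sum_i\xi_i)^r$ and sum over the indices one at a time. New indices contribute a factor at most $\nu$, and repeated indices a factor at most $r$. The conditional $r$-th moment is thus at most $(\nu+r)^r=(Z/2)^r$.

Hence $\mathbb E(X/Z)^r\le4\cdot2^{-r}$. By Markov's inequality, $X\le3Z/4$ except with probability $4(2/3)^r$. This inequality is equivalent to $X\le3X'+6r$. ∎

Let $\Psi(x)=\log\cosh x$. This function is even and convex, with $\Psi'=\tanh$, $\Psi''\le1$ and $0\le\Psi(x)\le|x|$.

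**Lemma 10.** *For a fixed function $u:\mathcal Z\to\mathbb R$ and $x>0$, with probability at least $1-e^{-x}$,*
$$(P_j-P_{j+1})u\le(P_j+P_{j+1})\Psi(u)+2x/m.$$

*Proof.* Pair the two blocks and put $X_i=(u(z_i)-u(z_i'))/2$. These variables are independent and symmetric, so
$$\mathbb Ee^{X_i-\Psi(X_i)}=\mathbb E[1+\tanh X_i]=1.$$
By Markov's inequality, $\sum_iX_i\le\sum_i\Psi(X_i)+x$ with probability at least $1-e^{-x}$. Convexity and evenness give $2\Psi(X_i)\le\Psi(u(z_i))+\Psi(u(z_i'))$. Multiply by $2/m$. ∎

### B. Proof of Theorem 1

The claim is trivial if $m=0$. Modify the analyst so that it submits the zero function from its first inadmissible round onward. This changes no admissible round, so we may assume $Pq_t^2\le v$ for every history.

For large $C_0$ we have $J\le r$ and $\log(2m)\le r$. The algorithm makes at most $(2J+1)k+k\le4rk$ measurements, so (2) meets the condition of Lemma 9.

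Let $U_j$ be the number of updates at level $j$ in the whole run. Put
$$N_0=k,\qquad N_j=U_j+\dots+U_J\quad(1\le j\le J).$$
The stopping rule ensures $N_0\ge N_1\ge\dots\ge N_J$. Below, $u_j$ denotes the final function at level $j$, so $|u_j|\le\gamma U_j$. The exceptional events in Steps 1, 2 and 4 have total probability at most $\mathrm{poly}(n,k)(2/3)^r$, which is at most $\delta$ for large $C_0$.

**Step 1: comparing blocks.** Outside an exceptional event, every noise variable satisfies $|\zeta|\le\sqrt r$.

Introduce an additional independent block that the algorithm never uses, with average $P'$. Since $e^y\le1+2y$ on $[0,1]$, the exponential Markov inequality gives $P'q_t^2\le2v+r/m$ except with probability $e^{-r}$. Lemma 9 with $\phi=q_t^2$ and a union bound then give
$$P_0q_t^2\le\bar v\qquad\text{for all }t. \tag{6}$$
Next apply Lemma 9 to $\phi=\Psi(u_j)/(\gamma U_j)$, taken to be zero if $U_j=0$. Comparing each of the blocks $j$ and $j+1$ with block $0$ gives
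$$(P_j+P_{j+1})\Psi(u_j)\le6P_0\Psi(u_j)+12r\gamma U_j/m\qquad\text{for all }j. \tag{7}$$

**Step 2: counting descriptions.** We claim that, outside an exceptional event,
$$(P_j-P_{j+1})u_j\le(P_j+P_{j+1})\Psi(u_j)+2rN_{j-1}/m\qquad\text{for all }j. \tag{8}$$

For $j=1$, condition on the analyst's seed. The answers determine the queries. The queries and the list of rounds and signs of the level-one updates determine $u_1$. So $u_1$ belongs to a fixed family of at most $(2n+1)^k(2k+1)^k$ functions. Lemma 10 with $x=rk$ and a union bound prove (8).

For $2\le j\le J+1$, condition on the seed, the whole sequence of noise variables, and $S_0,\dots,S_{j-1}$. A *record* is a list of triples (round, level, sign) whose levels are at least $j-1$. To each record associate the following replay of the interaction.

- At levels below $j-1$, run the algorithm as written.
- At each other level, omit the tests and make the updates that the record lists for that round and level. Measure the correction on $S_0$ as usual, before each update and after the last.
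- Skip the measurements on $S_j,\dots,S_{J+1}$, discarding their noise variables.
- Form the answers and apply the stopping rule as usual.

The answers involve only $Y_1$ and measurements on $S_0$. Thus every replay is well defined and does not depend on $S_j,\dots,S_{J+1}$. The true chronological record has length $N_{j-1}$. By induction over the operations of the algorithm, its replay reproduces the true queries and the true functions $u_1,\dots,u_J$.

Now let $2\le j\le J$. There are at most $(2kJ)^N$ records of length $N\ge1$. Apply Lemma 10 with $x=rN$ to the function $u_j$ of each replay. The total failure probability is at most $\sum_{N\ge1}(2kJe^{-r})^N\le4kJe^{-r}$. This proves (8) when $N_{j-1}\ge1$. If $N_{j-1}=0$, then $u_j=0$ and (8) is immediate.

**Step 3: the update counts halve.** Define the potential
$$\Phi_j(u)=(P_j-P_{j+1})u-6P_0\Psi(u).$$
Consider an update at level $j$, made from the current function $u$. The derivative of $\Phi_j$ at $u$ in the direction $q_t$ is
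$$(P_j-P_{j+1})q_t-6P_0(q_t\tanh u).$$
It differs from $R_j$ by at most $8s\sqrt r\le\tau/2$, and $|R_j|>\tau$. By $\Psi''\le1$ and (6), the update raises $\Phi_j$ by at least
$$\gamma\tau/2-3\gamma^2\bar v=\gamma\tau/4.$$
Since $\Phi_j(0)=0$, inequalities (7) and (8) give
$$\frac{\gamma\tau U_j}{4}\le\Phi_j(u_j)\le\frac{12r\gamma U_j}{m}+\frac{2rN_{j-1}}m.$$
By (2), $12r/m\le\tau/8$ and $m\tau^2\ge400r^2\bar v$. Consequently
$$U_j\le\frac{16rN_{j-1}}{m\gamma\tau}=\frac{192r\bar v}{m\tau^2}N_{j-1}\le\frac{N_{j-1}}{2J}.$$
Summing over levels $j,\dots,J$ and using monotonicity gives $N_j\le N_{j-1}/2$. In particular $N_1\le k/2$, so the stopping rule is never triggered. Also $N_J\le k2^{-J}<1$, so $N_J=0$.

**Step 4: accuracy.** Consider the replay for $j=J+1$ with the empty record. Its queries are independent of $S_{J+1}$. By Bernstein's inequality, outside an exceptional event they all satisfy
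$$|P_{J+1}q_t-Pq_t|\lesssim\sqrt{vr/m}+r/m.$$
Since $N_J=0$, these are the true queries.

In each round the final residuals satisfy $|R_j|\le\tau$, and
$$Y_1-\sum_{j=1}^Jc_j=Y_{J+1}+\sum_{j=1}^JR_j.$$
Because $Pq_t\in[-1,1]$, rounding adds at most $1/n$ to the error. Therefore
$$|a_t-Pq_t|\le J\tau+s\sqrt r+\frac1n+|P_{J+1}q_t-Pq_t|\lesssim r^2\sqrt{\frac vm}+\frac{r^4\sqrt k}{m}.$$
The theorem follows from $m\gtrsim n/r$. ∎

### C. Proof of Theorem 2

Let $\lambda=C\Lambda$ for a large constant $C$. On receiving $q_t$, draw a fresh uniformly random orthonormal basis $e_1,\dots,e_d$. For $l\in[d]$, define
$$B_{t,l}=\big\{z:\sqrt d\,|\langle e_l,q_t(z)\rangle|>\sqrt\lambda\,\|q_t(z)\|\big\},\qquad q_{t,l}(z)=\frac{\sqrt d\,\langle e_l,q_t(z)\rangle}{G\sqrt\lambda}\,\mathbb I[z\notin B_{t,l}].$$
Then $|q_{t,l}|\le\|q_t\|/G\le1$, and $Pq_{t,l}^2\le v/G^2$ in admissible rounds.

Submit these scalar queries to Algorithm 1, run with parameters $kd$, $v/G^2$ and $\delta/2$. The bases count as part of the analyst's seed. From the scalar answers $a_{t,l}$, return
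$$a_t=G\sqrt{\lambda/d}\,\sum_la_{t,l}e_l.$$

A uniform unit vector $e$ satisfies $\Pr\{\sqrt d\,|\langle e,x\rangle|>\sqrt\lambda\|x\|\}\le2e^{-\lambda/2}$ for every fixed $x$. The basis is independent of $q_t$, so $\mathbb E[P(B_{t,l})]\le2e^{-\lambda/2}$. By Markov's inequality and a union bound, $P(B_{t,l})\le1/(nd)$ for all $t,l$ with probability at least $1-\delta/2$.

On this event, truncation changes each coordinate of $Pq_t$ by at most $G/(nd)$. Hence
$$\|a_t-Pq_t\|\le G\sqrt\lambda\,\max_l|a_{t,l}-Pq_{t,l}|+G/n.$$
Theorem 1 now gives (3). ∎

### D. Proof of Theorem 4

Call an answer from some $\mathcal M_i$ or from Lemma 3 *accurate* if its error is at most $\alpha$. Let $\omega(t)$ be the number of ones in the binary expansion of $t$. Then $\omega(t)\le\log_2(T+1)$ for $t\le T$, and $\omega(t)=\omega(t^-)+1$.

**Tracking the gradient.** We show by induction that, as long as all answers are accurate,
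$$\|g_t-\nabla F(w_t)\|\le(1+\omega(t))\alpha\le\epsilon. \tag{9}$$
This holds for $t=0$. Suppose that it holds before time $t$ and that the algorithm has not returned. Since $\|g_{t-1}\|>2\epsilon$,
$$\big\langle\nabla F(w_{t-1}),\,g_{t-1}/\|g_{t-1}\|\big\rangle\ge\|g_{t-1}\|-\epsilon>\epsilon.$$
Smoothness then gives
$$F(w_t)\le F(w_{t-1})-\frac{\epsilon^2}{2L}. \tag{10}$$
The same holds for earlier steps, so Assumption 2 applies at $w_t$ and $w_{t^-}$.

Each step has length $\epsilon/L$. By smoothness and the induction hypothesis,
$$\|PQ_t\|\le\|\nabla F(w_t)-\nabla F(w_{t-1})\|+\|\nabla F(w_{t-1})-g_{t-1}\|+\|g_{t^-}-\nabla F(w_{t^-})\|\le3\epsilon.$$
Moreover, $Q_t-PQ_t$ is the centered difference of the gradients at two points at distance at most $2^i\epsilon/L$. Its norm is at most $2^{i+1}\epsilon$ pointwise and at most $2\sigma$ in $L^p$. Since $\epsilon\le\sigma$,
$$\sup_z\|Q_t(z)\|\le5\cdot2^i\epsilon,\qquad(P\|Q_t\|^p)^{1/p}\le5\sigma. \tag{11}$$
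In particular, the query sent to $\mathcal M_i$ is admissible.

If $5\cdot2^i\epsilon\le\Gamma$, this query equals $Q_t$. Otherwise $G_i=\Gamma$, and the remaining part of $Q_t$ satisfies
$$P\big(\|Q_t\|^2\,\mathbb I[\|Q_t\|>\Gamma]\big)\le(5\sigma)^p\Gamma^{2-p}=V.$$
For $p=\infty$ that part vanishes almost surely. If $V>\alpha^2$, the hypothesis of Lemma 3 holds. If $V\le\alpha^2$, the estimate $b_t=0$ has error at most $\alpha$.

Accurate answers therefore give $\|a_t+b_t-PQ_t\|\le2\alpha$. To obtain the constant in (9), run every estimator at accuracy $\alpha/2$, and read both "accurate" and the test $V>\alpha^2$ with $\alpha/2$ in place of $\alpha$. This changes the sample sizes only by constant factors, and we adopt it as the calibration of Algorithm 2. Then $\|a_t+b_t-PQ_t\|\le\alpha$. The identity
$$g_t-\nabla F(w_t)=\big(g_{t^-}-\nabla F(w_{t^-})\big)+\big(a_t+b_t-PQ_t\big)$$
completes the induction.

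**Failure probability.** For a given $\mathcal M_i$, the rest of the algorithm is an analyst. Its seed consists of all other examples and all other random variables. We have shown that the hypotheses of Theorem 2 and Lemma 3 hold up to and including the first inaccurate answer. That answer comes from any given $\mathcal M_i$, or from any given call to Lemma 3, with probability at most $\beta$. There are at most $2T+2$ such sources. Hence all answers are accurate with probability at least $1-\delta$.

**The output.** On this event, a point returned inside the loop satisfies $\|\nabla F(\hat w)\|\le3\epsilon$ by (9). Suppose that the loop ends and $\|g_T\|>2\epsilon$. One more normalized step would give a point within distance $(T+1)\epsilon/L$ of $w_0$. By (10), its risk would be at most
$$F(w_0)-(T+1)\frac{\epsilon^2}{2L}<F(w_0)-\Delta,$$
which is impossible. Thus $\|g_T\|\le2\epsilon$, and again $\|\nabla F(\hat w)\|\le3\epsilon$.

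**The number of examples.** We have $G_i^2k_i\le5\epsilon\Gamma T\le50\theta A\epsilon^2$. By Theorem 2, the logarithmically many estimators $\mathcal M_i$ need
$$\widetilde O\big(\sigma^2/\epsilon^2+\sqrt{d\theta A}\big)$$
examples in total. The estimate $g_0$ needs $\widetilde O(\sigma^2/\epsilon^2)$.

Fresh examples are drawn in step 4 only when $t$ is divisible by a power of two larger than $\sigma\theta/\epsilon$. There are at most $T\epsilon/(\sigma\theta)$ such times. Each uses $\widetilde O(V/\epsilon^2)$ examples, because $V\gtrsim\alpha^2$ whenever any are drawn. Their total is
$$\widetilde O\Big(\frac{T\epsilon}{\sigma\theta}\cdot\frac{\sigma^2\theta^{2-p}}{\epsilon^2}\Big)=\widetilde O(A\theta^{1-p}),$$
and it is zero for $p=\infty$. For finite $p$, the choice of $\theta$ gives
$$\sqrt{d\theta A}=A\theta^{1-p}=d^{\frac{p-1}{2p-1}}A^{\frac p{2p-1}}.$$
This proves (4). Each iteration evaluates at most two gradients per example, which gives the computational claim. ∎

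### E. Proofs of the Rates

*Proof of Theorem 5.* By (1), we may take $p=2$, $\sigma^2=2LM$ and $\Delta=M$. Then (4) becomes $\widetilde O(d^{1/3}LM/\epsilon^2)$. So $n$ examples suffice when $\epsilon^2$ equals $LMd^{1/3}/n$ times a large enough polylogarithmic factor. If this $\epsilon$ is at most $\sigma$, apply Theorem 4. Otherwise return $w_0$, for which $\|\nabla F(w_0)\|^2\le2LM<\epsilon^2$. ∎

*Proof of Corollary 6.* Solve (4) for $\epsilon$. If the resulting value exceeds $\sigma$, return $w_0$, whose squared gradient norm is at most the constant $2L\Delta$. The second term of the rate is at most $1/n$ exactly when $d^{p-1}\le n^{p/2-1}$. ∎

*Proof of Theorem 7.* Replacing $f(w;z)$ by $f(\sqrt{M/L}\,w;z)/M$, we may assume $L=M=1$. We may also assume $n\ge9$. By (1), $\|\nabla f\|\le\sqrt2$. So Assumption 2 holds with $p=\infty$ and $\sigma=3$, whatever the initial point.

Let $\mathcal N$ be a $1/n$-net of $\{\|w\|\le n^3\}$ that contains $0$ and has $\log|\mathcal N|\lesssim d\log n$. Let $\widehat F$ be the empirical risk on half of the sample. By Hoeffding's inequality, with probability at least $1-\delta/2$,
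$$\max_{w\in\mathcal N}|\widehat F(w)-F(w)|\le\kappa:=C\sqrt{\frac{d\log n+\log(1/\delta)}n}.$$
Choose $w_0$ to minimize $\widehat F(w)+\|w\|/n^2$ over $\mathcal N$. Comparison with $0$ shows that $\|w_0\|\le n^2$. If $\|w-w_0\|\le n$, then some $w'\in\mathcal N$ is within $1/n$ of $w$, and
$$F(w)\ge\widehat F(w')-\kappa-\frac2n\ge\widehat F(w_0)-\kappa-\frac4n\ge F(w_0)-2\kappa-\frac4n.$$

Set $\Delta=\min\{1,2\kappa+4/n\}=\widetilde O(\sqrt{d/n})$. For $\epsilon\in[n^{-1/2},1]$ we have $(T+1)\epsilon\le3\sqrt n\le n$. The local form of Theorem 4 therefore applies on the other half of the sample, with failure probability $\delta/2$. It needs $\widetilde O(\epsilon^{-2}+\sqrt{d\Delta/\epsilon^3})$ examples, so we can take
$$\epsilon^2=\widetilde O\big(1/n+(d\Delta/n^2)^{2/3}\big)=\widetilde O\big(1/n+d/n^{5/3}\big).$$
If this value exceeds $1$, any output satisfies the claim. ∎

*Proof of Proposition 8.* Let $x$ be the first coordinate of $w$, and let $f(w;z)=(1-\cos(x-z))/2$ for $z\in\{0,\pi/2\}$. Let $P_\pm\{z=0\}=1/2\pm b$ with $b=1/(8\sqrt n)$. The derivatives of the two risks satisfy
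$$F_+'+F_-'=\tfrac12(\sin x-\cos x),\qquad F_+'-F_-'=b(\sin x+\cos x).$$
One of $|\sin x\pm\cos x|$ is at least $1$, so $|F_+'|+|F_-'|\ge b$ everywhere. Thus the sets $\{|F_+'|<b/2\}$ and $\{|F_-'|<b/2\}$ are disjoint.

The Kullback–Leibler divergence between the two sample laws is at most $16nb^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of the two laws, the output therefore misses the corresponding set with probability at least $1/4$. Finally, $(b/2)^2=1/(256n)$. ∎

## VII. Conclusions

Nonnegativity and smoothness of the loss suffice for a squared population gradient of order $\widetilde O(d^{1/3}/n)$ in polynomial time. The proof combines a variance-sensitive estimator for adaptive queries with a dyadic decomposition of the trajectory. Stronger moment conditions or a bounded loss give the optimal rate $\widetilde O(1/n)$ in polynomially large dimension.

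Several questions remain. We have not shown that the exponent $1/3$ is optimal, since our lower bound is only of order $1/n$. We do not know whether the rate of Theorem 7 is attainable in polynomial time. The logarithmic factors are large, and the algorithms need bounds on the problem parameters.
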